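\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Deal}{\mathsf{Deal}}
\newcommand{\Lot}{\mathsf{Lottery}}
\newcommand{\Bis}{\mathsf{Bisection}}

\title{The Price of Anarchy of Universally Truthful\\ One-Sided Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation, without money, of $m$ indivisible items to $n$ multi-unit demand agents, each of whom has value one for the set of all items. For additive agents, Jiang, Ndiaye, Vetta and Wu~\cite{JNVW} showed that Random Priority with equal quotas has price of anarchy $n$ once $m\ge n^2$. For the manipulable Probabilistic Serial mechanism they proved bounds of $O(\sqrt n\log m)$ and $\Omega(\min\{n,\log m\})$, and they asked what can be done for non-additive valuations.

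We give a variant of Random Priority in which agents spend equal token budgets at prices learned from earlier choices. It is universally truthful, and it is fair in the sense that every agent receives $m/n$ items in expectation. Our first main result is that, with suitable parameters, its price of anarchy is $O(\sqrt n+\log\log m)$ for XOS valuations, which include additive and submodular ones, and $O(\sqrt n+(\log\log m)^3)$ for subadditive valuations. Among universally truthful mechanisms these bounds are optimal up to a constant factor whenever $m\ge\sqrt n$ and $\log\log m$ is at most $\sqrt n$ and $n^{1/6}$, respectively. Our second main result is that complements make any such guarantee impossible. For general monotone valuations and $m\ge 19n^3\lceil\log_2 n\rceil$, every universally truthful mechanism, fair or not, has price of anarchy at least $n-O(1/n)$. Giving all the items to one random agent achieves $n$.
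\end{abstract}

\section{Introduction}

Random Priority lines the agents up in a random order and lets each choose from what is left. Its incentives are very strong: an agent cannot gain by lying, even if she knows the other reports and the outcome of every coin toss. When each agent wants one item, it also has the best possible worst-case social welfare, up to a constant factor.

The welfare guarantee is lost when agents want many items. An early agent takes everything she is allowed to take, including items that matter little to her and greatly to someone else. A small quota prevents this, but it also shuts out agents whose value is spread over many items. This paper asks whether some other mechanism has the incentives of Random Priority and recovers its welfare guarantee. We show that the answer is yes for valuations without complements, up to an additive term that is polynomial in $\log\log m$, and no for general valuations.

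\subsection{Background}

The random assignment of items without money goes back to Hylland and Zeckhauser~\cite{HZ}. The best known mechanisms are Random Priority~\cite{AS98} and Probabilistic Serial~\cite{BM}. For matching $n$ items to $n$ agents with unit-sum values, Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ} showed that Random Priority has approximation ratio $\Theta(\sqrt n)$. Christodoulou et al.~\cite{CFF} showed that both mechanisms have price of anarchy $\Theta(\sqrt n)$ and that no mechanism does better.

Our starting point is the work of Jiang, Ndiaye, Vetta and Wu~\cite{JNVW} on $m$ items and additive agents. They call a mechanism \emph{fair} if all agents get equally many items in expectation, and they prove an $\Omega(\sqrt n)$ lower bound for such mechanisms. For Probabilistic Serial and a cardinal variant, neither of which is truthful, they prove an upper bound of $O(\sqrt n\log m)$. They also find that the price of anarchy grows with the number of items: these two mechanisms and Repeated Random Priority lose $\Omega(\min\{n,\log m\})$, and Random Priority with quota $m/n$ loses a factor $n$ once $m\ge n^2$. Non-additive valuations are left open. Halpern and Shah~\cite{HS} had shown that, for unbounded $m$, no rule that sees only rankings of the items beats the ratio $n$.

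Truthfulness is known to be very restrictive with multi-unit demands. Combined with efficiency, or with non-bossiness and neutrality, it leads to forms of serial dictatorship~\cite{Papai,KM,BMM}, whose welfare can be poor in practice~\cite{BC}. Positive results have mostly relaxed the incentive requirement. The approximate competitive equilibrium of Budish~\cite{Budish} is truthful in a large-market sense. Nguyen, Teytelboym and Vardi~\cite{NTV} post token prices computed from a sample of agents, as we do in spirit. Their mechanism is truthful up to one object, and its market-clearing guarantee needs many copies of every item. The Partial Allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG} yields an $O(\sqrt n)$ approximation (see Section~\ref{sec:tie}), but with indivisible items it is truthful only in expectation, and it discards items. Abebe et al.~\cite{ACGH} avoid the discarding in the matching case. We know of no earlier $O(\sqrt n)$ bound for a universally truthful mechanism with multi-unit demands, even for additive agents and $m=n$.

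Several of our tools come from auctions \emph{with} money. Krysta and V\"ocking~\cite{KV} let many bidders request the same item and honor each request with small probability. Assadi and Singla~\cite{AS19} and Assadi, Kesselheim and Singla~\cite{AKS} learn item prices at a cost polynomial in $\log\log m$, and Rubinstein and Singla~\cite{RS} have recently continued this line using median prices. One of our two subroutines is the binary search of~\cite{AKS} with budgets in place of payments. The other uses probabilistic bisection~\cite{Horstein,BZ}. Our treatment of subadditive valuations adapts the telescoping argument of D\"utting, Kesselheim and Lucier~\cite{DKL}. These auction analyses charge lost items to revenue, which is part of the welfare. Tokens are worthless, so we need a different accounting.

\subsection{Overview and Results}

Section~\ref{sec:mech} defines \emph{Priced Random Priority}. Each agent makes at most one choice, of a bundle that costs at most one token, and each item adjusts its own price according to whether it was requested. The mechanism is fair and universally truthful.

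Section~\ref{sec:prices} contains the structural results. Suppose $k$ agents are to be served. Whatever the agents report, there is a single price vector, of total $O(k)$, such that a served agent finds each item available at no more than this price with probability at least $3/4$. The bundles of an optimal allocation are disjoint, so only $O(k)$ of them are unaffordable at these prices. This counting argument replaces revenue. Each agent is served with probability $k/n$, which suggests $k=\sqrt n$. Learning the prices only requires $n/k$ to exceed a constant multiple of $\log\log m$. This is why the number of items enters our bounds additively.

Section~\ref{sec:poa} proves the main results on the best price of anarchy of a universally truthful mechanism.
\begin{center}
\begin{tabular}{lll}
\hline
Valuations & Upper bound (fair mechanism) & Lower bound (any mechanism)\\
\hline
additive, submodular, XOS & $O(\sqrt n+\log\log m)$ & $\Omega(\min\{m,\sqrt n\})$\\
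subadditive & $O(\sqrt n+(\log\log m)^3)$ & $\Omega(\min\{m,\sqrt n\})$\\
monotone, $m\ge19n^3\lceil\log_2n\rceil$ & $n$ & $n-O(1/n)$\\
\hline
\end{tabular}
\end{center}
For example, at $m=2^n$ all four mechanisms studied in~\cite{JNVW} lose $\Omega(n)$ on additive agents, whereas ours loses $O(\sqrt n)$ on all subadditive agents. The lower bound in the last row assumes nothing beyond universal truthfulness. It rests on a two-voter Gibbard--Satterthwaite theorem that holds on every sufficiently dense product set of preferences.

Section~\ref{sec:related} treats Nash welfare, general valuations with fewer items, and truthfulness in expectation.

\section{The One-Sided Allocation Problem}

There are $n\ge2$ agents and a set $J$ of $m\ge2$ indivisible items. Agent $i$ has a monotone valuation $v_i:2^J\to[0,1]$ with $v_i(\emptyset)=0$ and $v_i(J)=1$. For additive valuations this is the unit-sum assumption. A valuation is \emph{XOS} if it is a maximum of non-negative additive functions, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Additive and submodular valuations are XOS, and XOS valuations are subadditive. An \emph{allocation} is a tuple of disjoint bundles, and $\OPT$ is the maximum of $\sum_iv_i(O_i)$ over allocations $(O_1,\dots,O_n)$. Note that $\OPT\le\min\{m,n\}$.

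A deterministic mechanism maps reported valuations to an allocation. It is \emph{strategy-proof} if reporting $v_i$ maximizes the value of $i$'s bundle, whatever the others report. A \emph{universally truthful} mechanism is a probability distribution over strategy-proof deterministic mechanisms. It is \emph{fair} if, for all reports, every agent receives $m/n$ items in expectation. This is a requirement on expectations only, and our mechanisms can leave many agents with nothing in a particular outcome.

Agents report before the coins are tossed, and an agent's \emph{payoff} is the expected true value of her bundle. A distribution $\sigma$ over report profiles is a \emph{coarse correlated equilibrium} if no agent can raise her payoff by switching to a fixed report. The \emph{price of anarchy} is the supremum, over true valuations and such equilibria, of $\OPT$ divided by the sum of the payoffs. Our upper bounds therefore cover pure and mixed Nash equilibria, including truthful reporting. Our lower bounds are proved for truthful reporting.

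For a mechanism $\mathcal A$, let $u_i(\mathcal A,\sigma)$ be the payoff of agent $i$ when she reports truthfully and the other reports are drawn from $\sigma$. If $\sigma$ is an equilibrium of $\mathcal A$, then her equilibrium payoff is at least $u_i(\mathcal A,\sigma)$. This is the only property of equilibria we use. For a price vector $p$ we write $p(S)=\sum_{j\in S}p_j$, and $\log$ has base two.

\section{The Priced Random Priority Mechanism}\label{sec:mech}

\subsection{A Priced Variant of Random Priority}

Throughout, let
\[
\beta=\lceil\log(2+\log m)\rceil,\qquad L=2^\beta,\qquad \theta=\tfrac1{48},\qquad \Lambda=\beta/\theta^2,\qquad k^*=\lfloor n/(2\Lambda)\rfloor .
\]
Thus $\beta\ge2$, and $\log\log m$ in our bounds should be read as $\beta$. If $n\ge2\Lambda$, then $k^*\ge n/(4\Lambda)$. We have not optimized constants.

The mechanism has three components. The first, $\Deal$, ignores the reports. It fixes a partition of $J$ into $n$ possibly empty parts and matches them to the agents uniformly at random. Every subadditive agent has payoff at least $1/n$ in $\Deal$.

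The other two follow a common scheme, with $k$ \emph{winners} among $\tau\le n/2$ \emph{bidders}. If $m<2k$, the scheme just runs $\Deal$. Otherwise let $q=\lfloor m/(2k)\rfloor\ge m/(4k)$ and proceed as follows.
\begin{enumerate}
\item Order the agents uniformly at random. The first $\tau$ are the bidders and the rest are \emph{spectators}.
\item Take a fixed split of $J$ into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. A fair coin makes one half the \emph{market} $M$. In the other half, fix disjoint ordered lists $R_1,\dots,R_k$ of $q$ items each.
\item At step $t=1,\dots,\tau$, the $t$-th bidder receives an \emph{offer}. This consists of a set $W\subseteq M$ of available items, prices $p$, and one of the lists. Every price has the form $2^\ell/q$ for a \emph{level} $\ell\in\{0,\dots,L-1\}$. A set $B\subseteq W$ is \emph{affordable} if $p(B)\le1$, which implies $|B|\le q$. Its \emph{completion} is $B$ together with the first $q-|B|$ items of the list. The bidder \emph{requests} an affordable set whose completion has the greatest reported value, with ties broken by a fixed rule.
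\item A set of $k$ positions is drawn, independently of the order and the reports. The bidders in these positions win the completions of their requests. The spectators share the other $m-kq$ items as evenly as possible, by a fixed rule based on their positions.
\end{enumerate}
An item at the top level costs $2^{L-1}/q\ge2m/q>1$, so it is never requested. It remains to specify the offers and the winners.

\paragraph{$\Lot(k)$, for $1\le k\le k^*$.}
Let $g=\lfloor n/(2k)\rfloor\ge\Lambda$ and $\tau=kg$. The bidders form $k$ consecutive \emph{rounds} of $g$ bidders. Every offer in round $r$ uses the list $R_r$ and the set of market items not won in earlier rounds. At the end of the round, one of its $g$ bidders is drawn uniformly as a winner.

Prices change after every step. Each market item keeps its own weights $\pi_0,\dots,\pi_{L-1}$, initially all one. It posts the least level $a$ such that $\sum_{\ell\le a}\pi_\ell\ge\theta\sum_\ell\pi_\ell$. It then updates as follows, where $\eta=\theta/k$.
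\begin{itemize}
\item If the item is requested at this step, halve $\pi_\ell$ for every $\ell\le a$.
\item Otherwise, multiply $\pi_\ell$ by $1+\eta$ for every $\ell<a$.
\end{itemize}
For the analysis, the rule keeps running after the item has been won.

\paragraph{$\Bis$, for $n\ge2\beta$.}
Let $k=\lfloor n/(2\beta)\rfloor$ and $\tau=\beta k$. The bidders form $\beta$ consecutive \emph{phases} of $k$ bidders. Each phase begins with all of $M$ available. Its $r$-th bidder is given the list $R_r$, and the items she requests are unavailable for the rest of the phase. At the end, one phase is drawn uniformly and its bidders are the winners.

Prices are constant during a phase. Each market item keeps an interval of levels, initially $\{0,\dots,L-1\}$, and posts the highest level in the lower half of its interval. After the phase it keeps the upper half if it was requested, and the lower half otherwise.

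\medskip
In both cases the winners have disjoint requests and distinct lists, so the outcome is an allocation. A \emph{Priced Random Priority} mechanism is a mixture of $\Deal$, the mechanisms $\Lot(k)$ and $\Bis$, with probabilities depending only on $n$ and $m$.

\begin{lemma}\label{lem:truthful}
Every Priced Random Priority mechanism is universally truthful and fair.
\end{lemma}
\begin{proof}
This is clear for $\Deal$. In the common scheme, fix all the coins, and with them the role of each agent. A spectator's report is never read, and a losing bidder gets nothing. A winner gets her reported favorite among the completions allowed by her offer, and this offer depends only on earlier reports. So no agent gains by lying.

The number of items given to each position depends on neither the reports nor the order. Each agent's position is uniform and all items are allocated, so each agent expects $m/n$ items.
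\end{proof}

With the coins fixed, each bidder moves once and her move settles her bundle. The sequential implementation is therefore obviously strategy-proof in the sense of Li~\cite{Li}. Only comparisons between bundles are needed from the agents. For additive valuations, a request can be computed in polynomial time by dynamic programming over its size and its cost in units of $1/q$. For richer valuations we make no computational claim.

\subsection{Examples}

\begin{example}\label{ex:one}
The following instance is from~\cite{JNVW}. Let $m=n^2$. Agent $i$ has value $1-\varepsilon$ for item $i$ and spreads $\varepsilon$ over the rest of the first $n$ items. Under Random Priority with quota $m/n$, the first agent takes all $n$ valued items and the welfare is one. Now let $n\ge4$ be a square, and suppose that each valued item costs $2/\sqrt n$ tokens. Then $\sqrt n$ winners remove at most half of the valued items, and each winner can afford her own item if it is still there.
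\end{example}

\begin{example}
Replace each valued item in Example~\ref{ex:one} by a block of $N$ items that share its value equally. The same effect now requires a price of $2/(N\sqrt n)$. At a price $\sqrt n$ times lower, the first winner takes every valued item. At a price much higher than $1/N$, an agent can afford little of her own block. Instances with different $N$ can be placed side by side, and the mechanism is not told which item belongs to which. This is why each item searches for its own price.
\end{example}

\subsection{The Social Welfare of Equilibria}

We can now state the main results. The first two are upper bounds. By Lemma~\ref{lem:truthful}, the mechanisms in them are fair and universally truthful.

\begin{theorem}\label{thm:xos}
For all $n$ and $m$, there is a Priced Random Priority mechanism whose price of anarchy for XOS valuations is $O(\sqrt n+\log\log m)$.
\end{theorem}

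\begin{theorem}\label{thm:sub}
For all $n$ and $m$, there is a Priced Random Priority mechanism whose price of anarchy for subadditive valuations is $O(\sqrt n+(\log\log m)^3)$.
\end{theorem}

Lower bounds of order $\sqrt n$ are familiar~\cite{FFZ,CFF,JNVW}. We include a short proof of the version we need.

\begin{theorem}\label{thm:sqrt}
Every universally truthful mechanism for additive valuations has price of anarchy $\Omega(\min\{m,\sqrt n\})$.
\end{theorem}

Since $\Deal$ loses at most a factor $m$, the best price of anarchy of a universally truthful mechanism is $\Theta(\min\{m,\sqrt n\})$ for XOS valuations when $\log\log m\le\sqrt n$, and for subadditive valuations when $\log\log m\le n^{1/6}$. Our main negative result shows that subadditivity cannot be dropped.

\begin{theorem}\label{thm:general}
Let $m\ge19n^3\lceil\log n\rceil$. Every universally truthful mechanism for monotone valuations has price of anarchy at least $n-O(1/n)$, even if it may be unfair and may discard items.
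\end{theorem}

\section{Supporting Prices}\label{sec:prices}

Both upper bounds follow from one property of the components. It says that each agent does about as well as if she had some chance to shop at fixed prices, in a store from which each item is occasionally missing.

\begin{definition}
A mechanism $\mathcal A$ is \emph{$(\alpha,K,\gamma)$-supported} if, for every distribution $\sigma$ over report profiles, there are prices $w\in\mathbb R_{\ge0}^J$ and random sets $T_1,\dots,T_n\subseteq J$ such that
\begin{enumerate}
\item[(i)] $w(J)\le K$;
\item[(ii)] $\Pr[j\in T_i]\le\gamma$ for every agent $i$ and item $j$;
\item[(iii)] $\E[v_i(S\setminus T_i)]\le\alpha\, u_i(\mathcal A,\sigma)$ for every subadditive agent $i$ and every $S\subseteq J$ with $w(S)\le1$.
\end{enumerate}
\end{definition}

Two reductions apply to the common scheme. First, if $m<2k$, we may take $w_j=2$ for all $j$ and $T_i=\emptyset$. Then only $S=\emptyset$ has $w(S)\le1$, and $w(J)<4k$. This is within the bounds claimed below, so we assume $m\ge2k$.

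Second, it suffices to condition on the market $M$ and to verify the definition for the items of $M$ with parameters $(\alpha/2,K/2,\gamma)$. Indeed, we can then join the two price vectors and take the union of the two random sets. Conditions (i) and (ii) are immediate. For (iii), split $S$ between the halves, use subadditivity, and note that $u_i$ is the average of the two conditional payoffs.

The next lemma lets us study the offers made to an agent in a run in which she takes no part.

\begin{lemma}\label{lem:spectator}
Fix an agent $i$ and a step $t\le\tau$, and draw the other agents' reports from $\sigma$. The offer at step $t$ has the same distribution given that $i$ is in position $t$ as given that $i$ is a spectator. This distribution does not depend on her report. Moreover, $i$ is a spectator with probability at least $1/2$.
\end{lemma}
\begin{proof}
The offer is determined by the reports in positions $1,\dots,t-1$ and by coins independent of the order. Under either condition, these positions hold a uniformly random sequence of distinct agents other than $i$, independently of the reports. The last claim holds because $\tau\le n/2$.
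\end{proof}

\subsection{Prices for the Lottery}

The price rule must avoid two failures. If an item is too cheap, it is requested often and is soon gone. If it is too expensive, the agent who should get it cannot afford it. The following deterministic inequality bounds both failures at once.

\begin{lemma}\label{lem:rule}
Fix a run of $\Lot(k)$, a market item and a level $\ell$. Let $D$ be the number of steps at which the item is requested, and let $D_\ell$ be the number of those steps at which its posted level is at least $\ell$. Let $H_\ell$ be the number of steps at which its posted level exceeds $\ell$. Then
\[
\frac{H_\ell}{\tau}+\frac Dg\ \le\ 2\theta+\frac{2(D_\ell+\beta)}{\theta g}.
\]
\end{lemma}
\begin{proof}
At each step, the levels up to the posted one carry at least a $\theta$ fraction of the weight, and the levels strictly below it carry less than a $\theta$ fraction. So a request multiplies the total weight by at most $1-\theta/2$, and any other step multiplies it by at most $1+\eta\theta$. The weight $\pi_\ell$ is halved exactly $D_\ell$ times and is multiplied by $1+\eta$ at least $H_\ell-D_\ell$ times. Comparing it with the total at the end gives
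\[
(1+\eta)^{H_\ell-D_\ell}\,2^{-D_\ell}\ \le\ L\,(1+\eta\theta)^\tau\,(1-\theta/2)^D .
\]
Take natural logarithms, and use $\ln(1+\eta)\ge\eta/2$, $\ln(2+2\eta)\le1$ and $\ln L\le\beta$. This yields
\[
\frac{\eta H_\ell}{2}+\frac{\theta D}{2}\ \le\ D_\ell+\beta+\eta\theta\tau .
\]
Since $\eta\tau=\theta g$, dividing by $\theta g/2$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lot}
For $1\le k\le k^*$, the mechanism $\Lot(k)$ is $(2n/k,\,10^4k,\,1/4)$-supported.
\end{theorem}
\begin{proof}
Condition on $M$, and consider a run with all reports drawn from $\sigma$. For $j\in M$, let $\ell_j$ be the least level $\ell$ for which item $j$ has $\E[D_\ell]\le\theta^2g$. Such a level exists because $D_{L-1}=0$. Set $w_j=2^{\ell_j}/q$.

(i) If $\ell_j>0$, then the expected number of requests for $j$ at a price of at least $w_j/2$ exceeds $\theta^2g$. All the requests together cost at most $\tau=kg$ tokens. Hence the items with $\ell_j>0$ contribute at most $2k/\theta^2=4608k$ to $w(M)$. The other items contribute at most $m/q\le4k$. So $w(M)\le5000k$.

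(ii) Let $X_t$ be the set of items $j\in M$ that, at step $t$, are unavailable or cost more than $w_j$. Given the requests of a round, its winner is uniform among its $g$ bidders. So the probability that $j$ is ever won is $\E[D]/g$. Let $t$ be an independent uniformly random step. By Lemma~\ref{lem:rule} and $\beta\le\theta^2g$,
\[
\Pr[j\in X_t]\ \le\ \E\Big[\frac{H_{\ell_j}}\tau+\frac Dg\Big]\ \le\ 6\theta\ =\ \frac18 .
\]
Let $T_i$ be distributed as this $X_t$, conditioned on $i$ being a spectator. The conditioning at most doubles probabilities, so $\Pr[j\in T_i]\le1/4$.

(iii) Let $S\subseteq M$ have $w(S)\le1$. Then $S\setminus X_t$ is affordable at step $t$, so a truthful agent $i$ with that offer obtains a completion worth at least $v_i(S\setminus X_t)$ if she wins. She is in position $t$ with probability $1/n$, and then wins with probability $1/g$, independently of her offer. By Lemma~\ref{lem:spectator}, her payoff given $M$ is at least
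\[
\sum_{t=1}^\tau\frac1{ng}\,\E[v_i(S\setminus X_t)\mid i\text{ is a spectator}]\ =\ \frac kn\,\E[v_i(S\setminus T_i)].\qedhere
\]
\end{proof}

\subsection{Prices for Bisection}

For subadditive valuations we also need missing items to be very rare. $\Bis$ provides this, at the cost of a larger total price. The covering of $S$ by phases in part (iii) below follows~\cite{AKS}.

\begin{theorem}\label{thm:bis}
For $n\ge2\beta$ and every $\gamma\in(0,1)$, the mechanism $\Bis$ is $(8\beta^2,\,8n/\gamma,\,\gamma)$-supported.
\end{theorem}
\begin{proof}
Here $n/(4\beta)\le k\le n/4$. Condition on $M$ and draw all reports from $\sigma$. After $\beta$ phases, the interval of item $j$ consists of a single level $z_j$. Let $P_j=2^{z_j}/q$. Following the two endpoints of the interval through the phases shows that
\begin{enumerate}
\item[(a)] either $z_j=0$, or $j$ was requested in some phase at price $P_j/2$;
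\item[(b)] either $z_j=L-1$, or $j$ went unrequested throughout some phase at price $P_j$.
\end{enumerate}

(i) By (a), $\sum_{j\in M}P_j\le m/q+2\tau\le4k+n\le2n$. Set $w_j=2\E[P_j]/\gamma$. Then $w(M)\le4n/\gamma$.

(ii) Let $X=\{j\in M:P_j>w_j\}$. Markov's inequality gives $\Pr[j\in X]\le\gamma/2$. Let $T_i$ be distributed as $X$, conditioned on $i$ being a spectator. Then $\Pr[j\in T_i]\le\gamma$.

(iii) Let $S\subseteq M$ have $w(S)\le1$. Let $S_\phi$ be the set of items $j\in S$ that go unrequested in phase $\phi$ at a price of at most $w_j$. This set is affordable at every step of phase $\phi$. An item $j\in S\setminus X$ has $P_j\le w_j\le1$, so $z_j\ne L-1$. By (b), the sets $S_1,\dots,S_\beta$ therefore cover $S\setminus X$. Agent $i$ occupies each of the $k$ positions of phase $\phi$ with probability $1/n$, and this phase is drawn independently with probability $1/\beta$. By Lemma~\ref{lem:spectator} and subadditivity, her payoff given $M$ is at least
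\[
\frac k{n\beta}\sum_{\phi=1}^\beta\E[v_i(S_\phi)\mid i\text{ is a spectator}]\ \ge\ \frac1{4\beta^2}\,\E[v_i(S\setminus T_i)].\qedhere
\]
\end{proof}

\section{The Price of Anarchy}\label{sec:poa}

In the upper bounds we assume $n\ge2\Lambda$, since otherwise $\Deal$ has price of anarchy at most $n=O(\beta)$. We fix an optimal allocation $(O_1,\dots,O_n)$.

\subsection{An Upper Bound for XOS Valuations}

Let $v$ be XOS, and let $T$ be a random set that contains each item with probability at most $1/4$. Given $S$, choose an additive function that lies below $v$ and agrees with it on $S$. Linearity of expectation then gives
\begin{equation}\label{eq:xos}
\E[v(S\setminus T)]\ \ge\ \tfrac34\,v(S).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
Let $k=\min\{\lceil\sqrt n\rceil,k^*\}$, $K=10^4k$ and $\rho=K+8n/(3k)$. Run $\Deal$ with probability $K/\rho$ and $\Lot(k)$ otherwise. Let $\sigma$ be an equilibrium of this mixture, and take the prices $w$ of Theorem~\ref{thm:lot}. The bundles $O_i$ are disjoint, so at most $K$ agents have $w(O_i)>1$, and each of them contributes at most one to $\OPT$. For the other agents apply (iii) with $S=O_i$, together with~\eqref{eq:xos}. We obtain
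\[
\OPT\ \le\ K+\frac{8n}{3k}\sum_iu_i(\Lot(k),\sigma).
\]
Since $\Deal$ has welfare at least one, the right side is at most $\rho$ times the equilibrium welfare. Finally, $n/k\le\sqrt n+4\Lambda$, so $\rho=O(\sqrt n+\beta)$.
\end{proof}

\subsection{An Upper Bound for Subadditive Valuations}

Inequality~\eqref{eq:xos} fails for subadditive valuations, since nearly all the value of $S$ may lie in the missing part $S\cap T$. In that case, as in~\cite{DKL}, we let the agent aim for the missing part instead. It is smaller, and hence cheaper, so we can afford to serve more agents. The losses from repeating this step form a geometric series, which keeps the $\sqrt n$ term free of any factor depending on $m$.

\begin{lemma}\label{lem:chain}
For $0\le s<r$, let $\mathcal A_s$ be $(\alpha_s,K_s,\gamma_s)$-supported. Put $\varepsilon_0=1$, $\varepsilon_{s+1}=\gamma_s\varepsilon_s$, and
\[
K=\varepsilon_rm+\sum_{s<r}\varepsilon_sK_s,\qquad \rho=K+\sum_{s<r}\alpha_s .
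\]
The mechanism that runs $\mathcal A_s$ with probability $\alpha_s/\rho$ and $\Deal$ with probability $K/\rho$ has price of anarchy at most $\rho$ for subadditive valuations.
\end{lemma}
\begin{proof}
Let $\sigma$ be an equilibrium. Let $w^s$ and $T_i^s$ be the prices and random sets for $\mathcal A_s$ and $\sigma$, with the sets drawn independently for different $s$. Define $S_i^0=O_i$ and $S_i^{s+1}=S_i^s\cap T_i^s$. Each item of $O_i$ lies in $S_i^s$ with probability at most $\varepsilon_s$. By subadditivity,
\[
v_i(O_i)\ \le\ v_i(S_i^r)+\sum_{s<r}v_i(S_i^s\setminus T_i^s).
\]
The first term has expectation at most $\Pr[S_i^r\ne\emptyset]\le\varepsilon_r|O_i|$. For term $s$ of the sum, condition on $S_i^s$, which is independent of $T_i^s$. If $w^s(S_i^s)\le1$, then (iii) applies. Otherwise the term is at most $1<w^s(S_i^s)$. Hence
\[
\E[v_i(S_i^s\setminus T_i^s)]\ \le\ \alpha_su_i(\mathcal A_s,\sigma)+\varepsilon_sw^s(O_i).
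\]
Summing over agents gives $\OPT\le K+\sum_s\alpha_s\sum_iu_i(\mathcal A_s,\sigma)$. This is at most $\rho$ times the equilibrium welfare.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $h=\lceil\log n\rceil$. We apply Lemma~\ref{lem:chain} with $r=h+2\beta$.

For $s<h$, let $\mathcal A_s=\Lot(k_s)$ with $k_s=\min\{2^s\lceil\sqrt n\rceil,k^*\}$. By Theorem~\ref{thm:lot} we have $\varepsilon_s=4^{-s}$ for $s\le h$, and for $s<h$,
\[
\alpha_s\le2^{1-s}\sqrt n+8\Lambda,\qquad \varepsilon_sK_s\le10^4\,2^{-s}\lceil\sqrt n\rceil .
\]
These stages contribute $O(\sqrt n+\beta\log n)$ to $\rho$, and $\varepsilon_h\le n^{-2}$.

For $h\le s<r$, let $\mathcal A_s=\Bis$ and use Theorem~\ref{thm:bis} with $\gamma_s=\sqrt{\varepsilon_s}$. The $\alpha_s$ of these stages sum to $16\beta^3$. We have $\varepsilon_{s+1}=\varepsilon_s^{3/2}$ and $\varepsilon_sK_s=8n\sqrt{\varepsilon_s}$. The latter is at most $8$ for $s=h$ and at least halves at each stage, so it sums to at most $16$. Lastly, $\varepsilon_r=\varepsilon_h^{(9/4)^\beta}\le2^{-L}\le1/m$.

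Thus $\rho=O(\sqrt n+\beta\log n+\beta^3)$. Since $\beta\log n\le\beta^2+\log^2n$, this is $O(\sqrt n+\beta^3)$.
\end{proof}

\subsection{A Lower Bound for Additive Valuations}

Both lower bounds use a finitely supported distribution over valuation profiles. Suppose every strategy-proof deterministic mechanism has expected welfare at most $c$ under truthful reports. Then so does every universally truthful mechanism, and on some profile it loses a factor of at least $\E[\OPT]/c$.

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $k=\min\{m-1,\lfloor\sqrt n\rfloor\}$. We may assume $k\ge2$. Only the items $0,1,\dots,k$ are valued. Form $k$ groups of $k$ agents, and let all remaining agents value only item $0$. Independently, each agent of group $j$ is \emph{keen} with probability $1/k$. A keen agent has value one for item $j$. Otherwise she has value $1/k$ for item $j$ and $1-1/k$ for item $0$. Then $\E[\OPT]\ge(1-1/e)k$.

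Fix a strategy-proof deterministic mechanism. For $i$ in group $j$, let $p_i$ be the probability, over the other agents' types, that $i$ would get item $j$ by reporting that she is keen. In that event she must get a bundle of positive value when she is not keen. At most $k+1$ agents hold valued items, so $(1-1/k)\sum_ip_i\le k+1$, and hence $\sum_ip_i\le3k$. The keen agents thus contribute at most $3$ to the expected welfare. The others get at most one from item $0$ and at most one from items $1,\dots,k$. The expected welfare is at most $5$.
\end{proof}

\subsection{A Lower Bound for Valuations with Complements}

With complements, an allocation problem can encode a vote: agents can be served together only if they all accept the same alternative. The Gibbard--Satterthwaite theorem~\cite{Gibbard,Satt} suggests that a single agent must then decide. But a mechanism may exclude any agent on the basis of the others' reports, so two given agents may be served together on only a small set of profiles. Quantitative versions of the theorem, such as~\cite{DP,MR}, concern rules defined on all profiles. We need a version for a product set of small measure.

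Let $A$ be a set of $2^d$ alternatives, and let $\mu$ be the uniform measure on the linear orders of $A$. For an order $x$ and a non-empty $F\subseteq A$, write $x[F]$ for the best element of $F$ under $x$.

\begin{lemma}\label{lem:rectangle}
Let $X$ and $Y$ be sets of orders. Suppose there are sets $F(y)\subseteq A$ for $y\in Y$ and $G(x)\subseteq A$ for $x\in X$, all of size at least $N\ge1$, such that
\[
x[F(y)]=y[G(x)]\qquad\text{for all }(x,y)\in X\times Y .
\]
Then, for every $\delta\in(0,1)$ and every positive integer $r$,
\[
\mu(X)\mu(Y)\ \le\ 7\sqrt\delta+2(d+1)\Big(e^{-\delta r}+\frac rN\Big).
\]
\end{lemma}
\begin{proof}
Write $o(x,y)$ for the common value. The \emph{range} of a product subset of $X\times Y$ is the set of values that $o$ takes on it. We first delete orders until every $F(y)$ and $G(x)$ contains only a small part of the range. We then show that what remains has small measure.

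\medskip\noindent\emph{Step 1: pruning.}
Let $S$ be the range of the current product set. Delete every $y$ with $|F(y)\cap S|>\delta|S|$ and every $x$ with $|G(x)\cap S|>\delta|S|$.

Consider the current pairs $(x,y)$ in which $y$ is deleted. Let $Q(x)$ consist of the $r$ best elements of $S$ under $x$, or all of $S$ if $|S|<r$. For a fixed deleted $y$, the orders $x$ with $Q(x)\cap F(y)=\emptyset$ have measure at most $(1-\delta)^r$. For all other pairs, $o(x,y)=x[F(y)\cap S]$ lies in $Q(x)$. For fixed $x$ and a uniformly random order $y$, the element $y[G(x)]$ is uniform on $G(x)$. So the pairs with $o(x,y)\in Q(x)$ have measure at most $r/N$. By symmetry, the deletion removes measure at most $2(e^{-\delta r}+r/N)$ in total.

Repeat the deletion until nothing remains or a deletion leaves the range with more than half of its previous size. This takes at most $d+1$ deletions. If nothing remains, we are done. Otherwise, rename the remaining sets $X$ and $Y$, let $S$ be their range, and let $s=|S|$. Replace each $F(y)$ and $G(x)$ by its intersection with $S$. This preserves $o$, and all these sets now have size at most $2\delta s$. It suffices to show that $\rho=\mu(X)\mu(Y)$ is at most $7\sqrt\delta$.

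\medskip\noindent\emph{Step 2: counting pairs of favorites.}
For $a\in S$, let $X_a=\{x\in X:x[S]=a\}$. Call $a$ \emph{$X$-heavy} if $\mu(X_a)\ge\mu(X)/(2s)$. Since $\mu(X_a)\le1/s$, at least $\mu(X)s/2$ alternatives are $X$-heavy. Define $Y_b$ and $Y$-heavy alternatives in the same way.

Write $a\to_Xb$ if $a\ne b$ and some $x\in X_a$ has $b\in G(x)$. Write $b\to_Ya$ if $a\ne b$ and some $y\in Y_b$ has $a\in F(y)$. These cannot both hold, because the two witnesses would have $x[F(y)]=a$ and $y[G(x)]=b$.

We claim that there are at most $6\delta s^2/\rho$ pairs $(a,b)\in S^2$ for which $a$ is $X$-heavy and $a\to_Xb$ fails. For each $b\in S$, fix $y_b\in Y$ with $b\in F(y_b)$, and write $F_b=F(y_b)$. At most $2\delta s^2$ pairs have $a\in F_b$, and these include all pairs with $a=b$. To count the others, fix an $X$-heavy $a$ and let
\[
E=\{b\in S:\ a\notin F_b\text{ and }a\to_Xb\text{ fails}\}.
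\]
If $x\in X_a$ and $b\in E$, then $x[F_b]\ne b$, since otherwise $b=o(x,y_b)\in G(x)$.

Now let $x$ be uniform among all orders with $x[S]=a$. It orders $S\setminus\{a\}$ uniformly. For $b\in E$, the event $x[E\cup F_b]=b$ thus has probability at least $1/(|E|+2\delta s)$. These events are disjoint, and each of them implies $x\notin X$. Therefore
\[
\frac{\mu(X)}2\ \le\ \Pr[x\in X]\ \le\ \frac{2\delta s}{|E|+2\delta s}.
\]
So $|E|\le4\delta s/\mu(X)\le4\delta s/\rho$, and the claim follows by summing over $a$.

The same bound holds with $X$ and $Y$ exchanged. There are at least $\rho s^2/4$ pairs $(a,b)$ in which $a$ is $X$-heavy and $b$ is $Y$-heavy, and for each of them $a\to_Xb$ or $b\to_Ya$ fails. Hence $\rho s^2/4\le12\delta s^2/\rho$, which gives $\rho\le\sqrt{48\delta}\le7\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\nu=2^{\lceil\log n\rceil}$, $d=19n\log\nu$, $A=\{0,1\}^d$, $N=\nu^{15}$ and $\varepsilon=\nu^{-18}$.

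\medskip\noindent\emph{The instance.}
We use a system of cross-intersecting bundles, of the kind used by Nisan~\cite{Nisan} for communication lower bounds. For each pair of agents $i<l$, each $h\in\{1,\dots,d\}$ and each $c\in\{0,1\}$, there is an item $(i,l,h,c)$. This uses $n(n-1)d\le m$ items, and the rest are worthless. For $a\in A$, let
\[
B_{i,a}=\{(i,l,h,a_h):l>i,\ h\le d\}\ \cup\ \{(l,i,h,1-a_h):l<i,\ h\le d\}.
\]
For $i\ne l$, the bundles $B_{i,a}$ and $B_{l,b}$ are disjoint if and only if $a=b$.

Each agent $i$ independently draws a uniform order $x_i$ on $A$, and \emph{approves} its first $\varepsilon|A|$ alternatives. Fix strictly decreasing positive scores for the ranks $1,\dots,|A|$. The first rank scores one, all approved ranks score at least $1-\varepsilon$, and the other ranks score at most $\varepsilon$. Let $v_i(S)$ be the highest score, under $x_i$, of an alternative $a$ with $B_{i,a}\subseteq S$, or zero if there is none. This valuation is monotone and $v_i(J)=1$.

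\medskip\noindent\emph{The optimum.}
The expected number of alternatives approved by everyone is $\varepsilon^n|A|=\nu^n$. The indicators of these events are pairwise negatively correlated. By Chebyshev's inequality, such an alternative $a$ exists with probability at least $1-\nu^{-n}$. Giving each agent $B_{i,a}$ shows that
\[
\E[\OPT]\ \ge\ n(1-\varepsilon)(1-\nu^{-n})\ \ge\ n\,(1-O(n^{-2})).
\]

\medskip\noindent\emph{The mechanism.}
Fix a strategy-proof deterministic mechanism, and identify reports with orders. Let $F_i(x_{-i})$ be the set of alternatives $a$ such that, against $x_{-i}$, some report gives $i$ a bundle containing $B_{i,a}$. If $F_i$ is non-empty, strategy-proofness and the strictness of the scores imply that a truthful agent $i$ receives a bundle containing $B_{i,a}$ for $a=x_i[F_i]$. The allocated bundles are disjoint, so
\begin{equation}\label{eq:agree}
x_i[F_i]=x_l[F_l]\qquad\text{whenever $F_i$ and $F_l$ are both non-empty.}
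\end{equation}

Call $i$ \emph{powerful} if $|F_i|\ge N$, and let $Z$ be the number of powerful agents. Fix two agents $i,l$ and the orders of all the others. Whether $l$ is powerful now depends only on $x_i$, and whether $i$ is powerful depends only on $x_l$. So both are powerful exactly on a product set $X\times Y$. By~\eqref{eq:agree}, Lemma~\ref{lem:rectangle} applies to this set. Take $\delta=\nu^{-8}$ and $r=\nu^9$. Since $d=O(\nu^2)$, its measure is at most
\[
7\nu^{-4}+2(d+1)(e^{-\nu}+\nu^{-6})\ =\ O(n^{-4}).
\]
As $Z\le1+\binom Z2$, it follows that $\E[Z]\le1+O(n^{-2})$.

A powerful agent has value at most one. The set $F_i$ is independent of $x_i$. So an agent who is not powerful approves some element of $F_i$ with probability at most $N\varepsilon$, and otherwise has value at most $\varepsilon$. The expected welfare is therefore at most
\[
\E[Z]+n(N+1)\varepsilon\ \le\ 1+O(n^{-2}).
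\]
Comparing with the optimum gives the ratio $n-O(1/n)$.
\end{proof}

\section{Related Problems}\label{sec:related}

\subsection{Nash Welfare}

Our mechanisms never use the scale of a valuation. Supporting prices also give a guarantee that is independent of how the agents are normalized. The benchmark below is the best deterministic allocation, not the best lottery.

\begin{theorem}
There is a Priced Random Priority mechanism with the following property for XOS valuations. In every coarse correlated equilibrium, and for every allocation $(O_1,\dots,O_n)$, the geometric mean of the payoffs is at least $\Omega(1/\log\log m)\cdot\big(\prod_iv_i(O_i)\big)^{1/n}$.
\end{theorem}
\begin{proof}
If $n<2\Lambda$, use $\Deal$. Otherwise let $h=\lceil\log k^*\rceil$ and $k_s=\lceil2^{-s}k^*\rceil\le2^{1-s}k^*$ for $0\le s\le h$. Run $\Lot(k_s)$ with probability $2^{-s-2}$, and run $\Deal$ with the remaining probability, which exceeds $1/2$.

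Given an equilibrium, let $w^s$ be the prices of Theorem~\ref{thm:lot} for $\Lot(k_s)$. Let $s_i$ be the least $s$ with $w^s(O_i)\le1$, or $h+1$ if there is none. The payoff of agent $i$ is at least
\[
4^{-s_i}\cdot\frac{3k^*}{32n}\cdot v_i(O_i).
\]
For $s_i\le h$ this follows from (iii) and~\eqref{eq:xos}. For $s_i=h+1$ it holds because $\Deal$ contributes at least $1/(2n)$. At most $10^4k_s$ agents have $s_i>s$, so $\sum_is_i\le4\cdot10^4k^*\le5n$. Take geometric means and use $k^*/n\ge1/(4\Lambda)$.
\end{proof}

\subsection{Random Priority with a Quota}

Theorem~\ref{thm:general} needs many items. With fewer items, ordinary Random Priority gives a non-trivial guarantee for all monotone valuations, provided the quota is chosen well.

\begin{theorem}\label{thm:quota}
For monotone valuations, there is a fair, universally truthful mechanism with price of anarchy at most $5\lceil(mn)^{1/3}\rceil$.
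\end{theorem}
\begin{proof}
Let $K=\lceil(mn)^{1/3}\rceil\ge2$. Giving everything to a uniformly random agent is fair and has welfare one. This suffices if $2K>\min\{m,n\}$.

Otherwise let $q=\lceil m/K\rceil$ and $k=\lceil K/q\rceil$. Then $k\le n/2$ and $kq<K+q\le m$. In a uniformly random order, let each of the first $k$ agents take her favorite set of exactly $q$ remaining items. The other agents are spectators and share the rest. This mechanism $\mathcal A$ is fair and universally truthful, as in Lemma~\ref{lem:truthful}, and Lemma~\ref{lem:spectator} holds for it.

Draw the reports from $\sigma$, and let $X_t$ be the set of items taken before step $t\le k$. Then $|X_t|<K$. If $|O_i|\le q$, we have
\[
u_i(\mathcal A,\sigma)\ \ge\ \frac1n\sum_{t=1}^k\big(v_i(O_i)-2\Pr[O_i\cap X_t\ne\emptyset]\big).
\]
At most $K$ optimal bundles have more than $q$ items, and fewer than $K$ meet $X_t$. Hence $\sum_iu_i(\mathcal A,\sigma)\ge\frac kn(\OPT-3K)$. Also $n/k\le nq/K\le2mn/K^2\le2K$, so $\OPT\le3K+2K\sum_iu_i(\mathcal A,\sigma)$. Now run $\mathcal A$ with probability $2/5$, and give everything to a random agent otherwise.
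\end{proof}

\subsection{Truthfulness in Expectation}\label{sec:tie}

Theorem~\ref{thm:general} separates universal truthfulness from truthfulness in expectation. To see this, we recall the argument of Cole, Gkatzelis and Goel~\cite{CGG}, applied to lotteries over allocations.

Choose a lottery whose reported expected values $z_1,\dots,z_n$ maximize $\prod_lz_l$. Let agent $i$ keep her bundle with probability $f_i=\prod_{l\ne i}z_l/\max_{z'}\prod_{l\ne i}z'_l$, where $z'$ ranges over all lotteries. Her payoff is proportional to the product of her true value and the others' reported values, so truthful reporting maximizes it.

Optimality gives $\sum_lz'_l/z_l\le n$ for every lottery $z'$. Hence $z_i\ge1/n$, and $f_i\ge1/e$ by the AM--GM inequality. By Cauchy--Schwarz,
\[
\OPT^2\ \le\ \sum_i\frac{v_i(O_i)}{z_i}\cdot\sum_iv_i(O_i)z_i\ \le\ n\sum_iz_i\ \le\ n\Big(\sum_iz_i\Big)^2 .
\]
So, under truthful reports, this mechanism loses at most $e\sqrt n$ for all monotone valuations. It discards items, but Theorem~\ref{thm:general} allows that too.

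\section{Conclusion}

For subadditive agents, a fair and universally truthful mechanism can match the $\sqrt n$ guarantee of one-sided matching unless the number of items is doubly exponential in a power of $n$. With complements and order $n^3\log n$ items, no universally truthful mechanism improves noticeably on a random dictator.

Two gaps remain. We do not know whether the additive terms in Theorems~\ref{thm:xos} and~\ref{thm:sub} are necessary. In particular, it is open whether a universally truthful mechanism achieves $O(\sqrt n)$ for additive valuations and every $m$. For monotone valuations, Theorems~\ref{thm:general} and~\ref{thm:quota} show that the number of items at which the price of anarchy becomes linear in $n$ lies between $\Omega(n^2)$ and $O(n^3\log n)$, and its order is not determined.

\end{document}
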